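# ROBUST ESTIMATION IN THE TWO STAR EXPONENTIAL RANDOM GRAPH MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Both parameters of the two star model can be estimated from one graph, but the known moment estimates become inconsistent if a single vertex is misrecorded. This paper determines how much corruption consistent estimation can survive. If an adversary rewrites all pairs at $k$ of the $n$ vertices, and $\ell$ further pairs, then the minimax error is of exact order $\min(1,\,n^{-1/2}+k/n+\ell/n^{3/2})$, uniformly across the phase transition. Thus order $n^{3/2}$ well placed edits hide the parameters, whereas the loss of any $o(n)$ vertices does not. The rate is attained in polynomial time without knowledge of $k$ or $\ell$. No function of the degrees attains it, although the degrees are sufficient. The estimate is built from the value of a game in which two opposing players trim vertices.

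## 1. INTRODUCTION

The two star model is an Exponential Random Graph Model (ERGM) whose sufficient statistics are the numbers of edges and of two stars. In the cut metric its samples resemble Erdős–Rényi graphs ([CD]), which have only one parameter. It was nevertheless shown by Mukherjee [M] that both of its parameters can be recovered from a single sample. The second parameter is therefore carried by fine features of the graph. Since network data contain errors, it is natural to ask how fragile these features are.

**1.1. The model and earlier work.** Encode a simple graph on $[n]$ by the symmetric matrix $y$ with zero diagonal, where $y_{ij}=1$ for an edge and $y_{ij}=-1$ for a non-edge. In the parametrization of [M, section 2], the two star model is

$$\mathbb P_\theta(y)\propto\exp\Big\{\theta_1\sum_{i<j}y_{ij}+\frac{\theta_2}{2(n-1)}\sum_{i=1}^n\Big(\sum_{j=1}^n y_{ij}\Big)^2\Big\},\qquad \theta\in\mathbb R\times(0,\infty).$$

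With $N:=\binom n2$ and degrees $d_1,\dots,d_n$, set

$$S_1:=\frac1N\sum_{i<j}y_{ij},\qquad S_2:=\frac4{(n-1)^2}\sum_{i=1}^n(d_i-\bar d)^2 .$$

**Theorem** ([M, Theorems 2.1–2.3]). *Let $\theta\ne(0,1/2)$. For a suitable root $m$ of $m=\tanh(2\theta_2m+\theta_1)$,*

$$|S_1|\xrightarrow{p}|m|,\qquad S_2\xrightarrow{p}\tau_2:=\frac{1-m^2}{1-\theta_2(1-m^2)}.$$

*Consequently $\theta_2$ and $\theta_1$ are consistently estimated by*

$$S_3:=\frac1{1-S_1^2}-\frac1{S_2},\qquad S_4:=\tanh^{-1}(S_1)-2S_3S_1.\tag{1.1}$$

These estimates do not survive one bad vertex. If $\theta_1\neq0$ and vertex 1 is joined to all the others, then the limit of $S_1$ is unchanged, while that of $S_2$ becomes $\tau_2+(1-m)^2$.

For clean data, [MX] obtained $\sqrt n$-consistent estimates, and [BN] showed that $n^{-1/2}$ is the scale at which the two star interaction becomes detectable. The Hamming–Wasserstein distance between a ferromagnetic ERGM and the matching Erdős–Rényi model is of order $n^{3/2}$ away from criticality ([RR], [W]). This suggests the right scale for corrupted pairs. It leaves corrupted vertices open, since $\sqrt n$ vertices already meet about $n^{3/2}$ pairs.

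Corrupted vertices have been studied for the density of an Erdős–Rényi graph ([AJKSZ], [CDHS]), with rates optimal up to logarithmic factors, and for community detection ([LM]). In these models the edges are independent given the community labels, if any. In the two star model the quantity to be estimated is the dependence between the edges, and the question does not appear to have been considered.

**1.2. Main results of this paper.** Theorem 2.1 gives a $\sqrt n$-consistent estimate which, on every graph, moves by $O(1/n)$ when a vertex is rewritten and by $O(n^{-3/2})$ when a pair is flipped. It covers the non-uniqueness region and the critical point.

Theorem 2.2 gives matching lower bounds. It also shows that every estimate based on the degrees, including the MLE, fails once order $\sqrt{n\log n}$ vertices are corrupted.

Theorem 2.3 combines the two to give the minimax rate, which has no logarithmic factor, and as a by-product the minimax rate under node differential privacy. Theorem 2.4 attains the robust rate in polynomial time.

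Section 2 contains the statements and the deduction of Theorem 2.3. Section 3 derives Theorems 2.1 and 2.2 from three lemmas, two of which are proved in section 4 and one in the appendix. Section 5 proves Theorem 2.4.

## 2. DEFINITIONS AND STATEMENT OF RESULTS

Fix a compact set $K\subset\mathbb R\times(0,\infty)$ with non-empty interior. Positive constants $c,C$ depend only on $K$ and may change from line to line, and $n$ is large in terms of $K$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $J$ is the all ones matrix.

**Definition 2.1.** Write $y'\in\mathcal N_{k,\ell}(y)$ if, after the removal of some set of at most $k$ vertices, $y$ and $y'$ differ in at most $\ell$ pairs. For a possibly randomized estimator $\tilde\theta$, let

$$R_{k,\ell}(\tilde\theta):=\sup_{\theta\in K}\mathbb E_\theta\,e_\theta(y),\qquad e_\theta(y):=\max_{y'\in\mathcal N_{k,\ell}(y)}\mathbb E|\tilde\theta(y')-\theta|,$$

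where the last expectation is over the randomization. The adversary thus knows $\theta$, the clean graph and the estimator. Set

$$r_{k,\ell}:=\min\Big(1,\ \frac1{\sqrt n}+\frac kn+\frac{\ell}{n^{3/2}}\Big).$$

**Definition 2.2** (The trimming game). For vertex weights $w\in[0,1]^n$ let

$$\Phi_y(w):=\frac1n\sum_{i,j=1}^n w_iw_j\cos\frac{(yw)_i-(yw)_j}{\sqrt n}.$$

Given a constant $\lambda\geq1$, and with $uv$ denoting the coordinatewise product, let

$$V(y):=\min_{v\in[0,1]^n}\ \max_{u\in[0,1]^n}F_y(u,v),\qquad F_y(u,v):=\Phi_y(uv)+\lambda|\mathbf 1-v|^2-\lambda|\mathbf 1-u|^2 .$$

Here $\Phi_y(\mathbf 1)/n$ is the squared modulus of an empirical characteristic function of the degrees, and so measures their spread. Either player can delete a vertex at price $\lambda$, which limits the influence of a vertex in both directions. The players also trim genuine vertices. The resulting bias is removed by calibrating against a simple reference model.

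**Definition 2.3** (The estimate). Let $g_1,\dots,g_n$ be i.i.d. $N(0,1)$. Under $\mathbb Q_{\mu,a}$, given $g$, the variables $(y_{ij})_{i<j}$ are independent with means $\mu+a(g_i+g_j)/\sqrt n$, clipped to $[-1,1]$. Set

$$H(\mu,a):=\frac1n\mathbb E_{\mathbb Q_{\mu,a}}V(y),\qquad(\mu,a)\in\mathcal R:=[-\mu_1,\mu_1]\times[a_0,2],$$

where $\mu_1:=\tanh\big(1+\max_K(|\theta_1|+2\theta_2)\big)$ and $a_0:=(1-\mu_1^2)\min_K\sqrt{\theta_2}$.

Given the observed graph, let $\hat\mu$ be $S_1$ clipped to $[-\mu_1,\mu_1]$, and let $\hat a\in[a_0,2]$ minimize $|H(\hat\mu,a)-V/n|$. Define $(\hat\theta_2,\hat\theta_1)$ by (1.1), with $(S_1,S_2)$ replaced by $(\hat\mu,\ 1-\hat\mu^2+\hat a^2)$.

The first theorem shows that this estimate is both accurate and stable.

**Theorem 2.1.** *There is a choice of $\lambda=\lambda(K)$ for which the following hold.*

*(a) $\sup_{\theta\in K}\mathbb E_\theta|\hat\theta(y)-\theta|\le C/\sqrt n$.*

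*(b) For every graph $y$, all $k,\ell$, and every $y'\in\mathcal N_{k,\ell}(y)$,*

$$|\hat\theta(y')-\hat\theta(y)|\le C\Big(\frac kn+\frac\ell{n^{3/2}}\Big).$$

The second theorem gives the lower bounds.

**Theorem 2.2.** *(a) Every estimator satisfies $R_{k,\ell}(\tilde\theta)\ge c\,r_{k,\ell}$ for all $k,\ell$.*

*(b) Fix $\varepsilon\in(0,1)$ and let $k\ge\varepsilon\sqrt{n\log n}$. For $n\ge n_0(K,\varepsilon)$, every estimator which depends only on the observed degree sequence satisfies $R_{k,0}(\tilde\theta)\ge c\varepsilon$.*

**Remark 2.1.** By part (b), it is not enough to replace $S_2$ by a robust measure of the spread of the degrees, such as their interquartile range. Corrupted vertices also shift the degrees of the genuine ones. To undo this one has to use parts of the graph which are redundant in the clean model.

An estimator is *$\alpha$-node private* if the probability that it falls in any given set changes by a factor of at most $e^\alpha$ when $y$ is replaced by $y'\in\mathcal N_{1,0}(y)$.

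**Theorem 2.3.** *(a) For all $k,\ell$,*

$$c\,r_{k,\ell}\le\inf_{\tilde\theta}R_{k,\ell}(\tilde\theta)\le R_{k,\ell}(\hat\theta)\le C\,r_{k,\ell}.$$

*In particular, uniformly consistent estimation on $K$ is possible if and only if $k=o(n)$ and $\ell=o(n^{3/2})$. The rate $n^{-1/2}$ is retained if and only if $k=O(\sqrt n)$ and $\ell=O(n)$.*

*(b) The infimum of $R_{0,0}$ over $\alpha$-node private estimators is of exact order $\min\big(1,\ n^{-1/2}+(\alpha n)^{-1}\big)$.*

*Proof.* Since $\hat\theta$ is bounded, part (a) follows from Theorems 2.1 and 2.2(a).

For (b), add independent Laplace noise of scale $C/(\alpha n)$ to the coordinates of $\hat\theta$, and project onto a rectangle containing $K$. By Theorem 2.1(b) this is $\alpha$-node private (it is the Laplace mechanism of [DMNS]), and by Theorem 2.1(a) it has the stated risk. Conversely, an $\alpha$-node private estimator has $R_{k,0}\le e\,R_{0,0}$ for $k=\lfloor1/\alpha\rfloor$, so Theorem 2.2(a) applies. $\square$

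**Theorem 2.4.** *There is a randomized estimator $\check\theta$, not depending on $k$ or $\ell$ and computable in time polynomial in $n$, such that $R_{k,\ell}(\check\theta)\le C\,r_{k,\ell}$ for all $k,\ell$.*

**Remark 2.2.** Statistics which are Lipschitz under changes of a vertex are a standard tool in node privacy ([BBDS], [KNRS]). The min-max form of $V$ resembles the regularization of [LL], and the calibration is an instance of indirect inference ([GR]). The main work here is to show that the game remains sensitive to the parameter at a *constant* price $\lambda$ (Lemma 3.3). This is why no logarithm appears. The best constants in Theorem 2.3 are not determined, and $\check\theta$ is not claimed to be private.

## 3. AUXILIARY VARIABLES AND PROOFS OF THE MAIN THEOREMS

**3.1. Auxiliary variables.** The following is an affine image of the construction in [PN] and [M, section 3]. Given $y$, let $\psi_1,\dots,\psi_n$ be independent with

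$$\psi_i\sim N\Big(\frac{\theta_1}2+\frac{\theta_2}{n-1}\sum_jy_{ij},\ \frac{\theta_2}{n-1}\Big).$$

Expanding the square in the joint density shows that

$$\text{given }\psi,\text{ the }(y_{ij})_{i<j}\text{ are independent with means }\tanh(\psi_i+\psi_j).\tag{3.1}$$

It also shows that $\psi$ has density proportional to $e^{-U}$, where

$$U(\psi):=\sum_{i<j}\Big[\frac{(\psi_i-\psi_j)^2}{4\theta_2}+q(\psi_i+\psi_j)\Big],\qquad q(t):=\frac{(t-\theta_1)^2}{4\theta_2}-\log\cosh t-c_\theta,\tag{3.2}$$

and $c_\theta$ is chosen so that $\min q=0$. Define $h\in\mathbb R$ and $\xi\in\mathbf 1^\perp$ by $\psi_i=h/2+\xi_i/\sqrt n$, and put

$$\sigma^2(h):=\frac{\theta_2}{1-\theta_2\operatorname{sech}^2h}.$$

Two comparison laws are needed. In both, $y$ is drawn from $\psi$ by (3.1).

- Under $\mathbb G_h$, the value of $h$ is fixed and $\xi=\sigma(h)(g-\bar g\mathbf 1)$.
- Under $\mathbb H_\theta$, defined for $\theta_1\ne0$, one has $\psi_i=h_*/2+\sigma(h_*)g_i/\sqrt n$, where $h_*$ minimizes $q$.

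If $\theta_1>0$, then $q(t)<q(-t)$ for $t>0$, and $q'$ is convex on $[0,\infty)$ with $q'(0)<0$. So $h_*$ is the unique root of $h=\theta_1+2\theta_2\tanh h$ having the sign of $\theta_1$, and $q''(h_*)>0$. The case $\theta_1<0$ is symmetric.

**3.2. Three lemmas.** The first lemma is a quantitative form of the contiguity argument of [M, Lemma 4.4]. Conditioning on $h$ makes parts (a) and (b) uniform across the phase transition. The proof is in the appendix.

**Lemma 3.1.** *For each $\theta\in K$ there are a set $I\subset\mathbb R$ and an event $\mathcal E$ determined by $\psi$, with $\mathbb P_\theta(\mathcal E^c)\le1/n$, such that $h\in I$ and $|\xi|^2\le Cn$ on $\mathcal E$, and the following hold.*

*(a) Every $h\in I$ satisfies $|h-\theta_1-2\theta_2\tanh h|\le C/\sqrt n$ and $\theta_2\operatorname{sech}^2h\le2/3$.*

*(b) For every function $X(\psi,y)\ge0$,*

$$\mathbb E_\theta[X1_{\mathcal E}]\le C\sup_{h\in I}(\mathbb E_{\mathbb G_h}X^2)^{1/2}.$$

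*(c) Let $K'\subset K\cap\{\theta_1\ne0\}$ be compact. For $\theta\in K'$ there is an event of $\mathbb H_\theta$-probability at least $0.9$ on which $d\mathbb P_\theta/d\mathbb H_\theta\ge c(K')>0$.*

For $S\subset[n]$, let $V_S(y)$ be the value of the game played on $S$. That is, $u,v\in[0,1]^S$, the penalties are summed over $S$, and $uv$ is extended by zero outside $S$.

**Lemma 3.2.** *For every $y$ and $S$, $|V(y)-V_S(y)|\le\lambda|S^c|$. For $y'\in\mathcal N_{k,\ell}(y)$,*

$$|V(y)-V(y')|\le2\lambda k+8\ell/\sqrt n.$$

*Moreover $\operatorname{Var}_{\mathbb Q_{\mu,a}}(V)\le2\lambda^2n$.*

**Lemma 3.3.** *There is a choice of $\lambda=\lambda(K)$ such that, on $\mathcal R$,*

$$|\partial_\mu H|\le C,\qquad -C\le\partial_aH\le-c.$$

**3.3. Proofs of Theorem 2.1 and Theorem 2.2.**

*Proof of Theorem 2.1.* Take $\lambda$ from Lemma 3.3. Then $H(\mu,\cdot)$ is strictly decreasing, so $|H(\mu,\cdot)-t|$ has a unique minimizer on $[a_0,2]$. Let $a<a'$ be the minimizers for $(\mu,t)$ and $(\mu',t')$. Since $a<2$ one has $H(\mu,a)\le t$, and since $a'>a_0$ one has $H(\mu',a')\ge t'$. Hence

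$$c(a'-a)\le H(\mu,a)-H(\mu,a')\le t-t'+C|\mu-\mu'|.$$

The last step of Definition 2.3 is a smooth map on $\mathcal R$. It follows that

$$\hat\theta=G(S_1,V/n),$$

where $G$ is bounded by $C$ and $C$-Lipschitz on $\mathbb R^2$. Part (b) now follows from Lemma 3.2 and the bound $|S_1(y)-S_1(y')|\le4k/n+2\ell/N$.

For part (a), given $h\in I$ put $\mu:=\tanh h$ and $a:=(1-\mu^2)\sigma(h)$. By Lemma 3.1(a), $(\mu,a)\in\mathcal R$. Also

$$1-\mu^2+a^2=\frac{1-\mu^2}{1-\theta_2(1-\mu^2)},$$

and therefore

$$G(\mu,H(\mu,a))=(h-2\theta_2\mu,\ \theta_2)=\theta+O(n^{-1/2}).$$

Thus $|\hat\theta-\theta|\le C(X+n^{-1/2})$ on $\mathcal E$, where

$$X:=|S_1-\mu|+|V/n-H(\mu,a)|.$$

By Lemma 3.1(b), it is enough to prove $\mathbb E_{\mathbb G_h}X^2\le C/n$ for $h\in I$. For the first term of $X$ this is immediate, as the conditional mean of $y_{ij}$ is within $|\xi_i+\xi_j|/\sqrt n$ of $\mu$.

For the second term, couple $y\sim\mathbb G_h$ with $y^\circ\sim\mathbb Q_{\mu,a}$ by using the same $g$, and the same uniform variable for each pair. Note that $\tanh(h+t)=\mu+(1-\mu^2)t+O(t^2)$, and that clipping can only bring the two means closer. So, given $g$, the number $Z$ of pairs on which the graphs differ is a sum of independent indicators with mean at most $C(n^{3/2}|\bar g|+|g|^2)$. This gives $\mathbb EZ^2\le Cn^2$. By Lemma 3.2,

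$$\mathbb E\Big(\frac{V(y)}n-H(\mu,a)\Big)^2\le\frac{128\,\mathbb EZ^2}{n^3}+\frac{2\operatorname{Var}V(y^\circ)}{n^2}\le\frac Cn.\qquad\square$$

*Proof of Theorem 2.2.* The proof is a two point argument of the kind usual in robust statistics ([DL]). Fix an interior point $\theta$ of $K$ with $\theta_1\neq0$, and let

$$\theta':=\theta+\delta\,(-2\tanh h_*,\ 1),\qquad0\le\delta\le\delta_0 .$$

Choose $\delta_0$ so that this segment lies in $K$ and does not meet $\{\theta_1=0\}$. By section 3.1, $\theta$ and $\theta'$ have the same $h_*$. Their values $\sigma,\sigma'$ of $\sigma(h_*)$ lie in $[c,C]$, and $|\sigma-\sigma'|\le C\delta$.

Call two graphs *confusable* if they can be corrupted, within the budget, to two graphs on which $\tilde\theta$ has the same law. For confusable $y,\tilde y$, the triangle inequality gives $e_\theta(y)+e_{\theta'}(\tilde y)\ge\delta$. Suppose that $\mathbb H_\theta$ and $\mathbb H_{\theta'}$ can be coupled so that their graphs are confusable with probability at least $0.9$. Intersecting with the two events of Lemma 3.1(c) leaves probability at least $0.7$, and so

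$$2R_{k,\ell}(\tilde\theta)\ge\mathbb E_\theta e_\theta+\mathbb E_{\theta'}e_{\theta'}\ge c\delta .\tag{3.3}$$

It remains to construct the couplings. In each of them the two graphs use the same uniform variable for each pair.

(a) Take $\delta=c_0r_{k,\ell}$ with $c_0$ small. There are three cases, according to which of $n^{-1/2}$, $k/n$ and $\ell/n^{3/2}$ is largest.

- *$n^{-1/2}$ is largest.* The two product laws of $\psi$ have Kullback–Leibler divergence at most $Cn\delta^2\le Cc_0^2$. By Pinsker's inequality they can be coupled to agree with probability at least $0.9$, and then $\tilde y=y$.
- *$k/n$ is largest.* Couple each $\psi_i$ maximally. The expected number of vertices at which they disagree is at most $Cn\delta\le k/10$, and the graphs agree away from these vertices.
- *$\ell/n^{3/2}$ is largest.* Use the same $g$. The expected number of pairs on which the graphs differ is at most $Cn^{3/2}\delta\le\ell/10$.

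In each case $\tilde y\in\mathcal N_{k,\ell}(y)$ with probability at least $0.9$, by Markov's inequality in the last two. So (3.3) applies.

(b) It is enough to treat $k=\lceil\varepsilon\sqrt{n\log n}\rceil$. Take $\delta=c_0\varepsilon$, use the same $g$ for both graphs, and fix a set $B$ of $k$ vertices. Let $D_i,\tilde D_i$ be the degrees, and $E,\tilde E$ the edge counts, of the two subgraphs induced on $B^c$.

With probability tending to one, $\max_i|g_i|\le2\sqrt{\log n}$. Given such a $g$, the number of differing pairs at each vertex has mean at most $C\delta\sqrt{n\log n}\le k/2$. By a Chernoff bound, $\max_i|D_i-\tilde D_i|\le k$ with probability tending to one.

Next, a Taylor expansion of $\tanh$ bounds the conditional mean of $E-\tilde E$ in absolute value by $C(\sqrt n\,|\sum_{i\notin B}g_i|+|g|^2)$. The conditional variance is at most $N$. Hence $E-\tilde E=O_p(n)$, and $|E-\tilde E|\le\binom k2$ with probability tending to one.

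On these events, erase all edges meeting $B$ in both graphs, and rebuild them in two steps.

1. Place $(E-\tilde E)_+$ edges inside $B$ in the first graph, and $(\tilde E-E)_+$ in the second, so that in each graph the degrees in $B$ differ by at most one.
2. Join each $i\notin B$ in turn to $(\tilde D_i-D_i)_+$ vertices of $B$ in the first graph, and to $(D_i-\tilde D_i)_+$ in the second. Always use the vertices of $B$ of currently smallest degree.

Each $i\notin B$ now has degree $\max(D_i,\tilde D_i)$ in both graphs. In each graph the degrees in $B$ still differ by at most one. Their totals in the two graphs differ by

$$2(E-\tilde E)+\sum_{i\notin B}(\tilde D_i-D_i)=0.$$

After a permutation of $B$ in one graph, the degree sequences coincide. The original graphs are therefore confusable, and (3.3) completes the proof. $\square$

## 4. THE TRIMMING GAME

**4.1. Stability.** For any real $\mu$, put $A:=(y-\mu J)/\sqrt n$ and $z:=Aw$. All coordinates of $Jw$ are equal, so whatever the value of $\mu$,

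$$\Phi_y(w)=\frac{|M(w)|^2}n,\qquad M(w):=\sum_jw_je^{\mathrm iz_j}.\tag{4.1}$$

*Proof of Lemma 3.2.* If the minimizing player sets $v=0$ outside $S$, then the coordinates of $u$ outside $S$ enter only through their penalty. This gives $V\le V_S+\lambda|S^c|$. Whatever $v$ is, the maximizing player may set $u=0$ outside $S$. This gives $V\ge V_S-\lambda|S^c|$. Since $V_S$ depends only on the subgraph induced on $S$, rewriting $k$ vertices changes $V$ by at most $2\lambda k$.

Flipping one pair changes two coordinates of $z$, each by at most $2/\sqrt n$. As $|M|\le n$, it changes $\Phi_y(w)$ by at most $8/\sqrt n$ for every $w$. The same bound then holds for $V$.

Finally, generate $\mathbb Q_{\mu,a}$ from $n$ independent blocks, where block $i$ consists of $g_i$ and uniform variables for the pairs $\{i,j\}$ with $j<i$. Resampling a block affects only pairs at one vertex. The Efron–Stein inequality gives the variance bound. $\square$

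**4.2. Sensitivity.** The next lemma shows that on a spectrally bounded graph the players trim little, and that the effect of one pair can be read off at the saddle point. Define

$$\nabla_{ij}V(y):=\tfrac12\big[V(y\text{ with }y_{ij}=1)-V(y\text{ with }y_{ij}=-1)\big],\qquad\gamma_i(w):=-\frac2n\sum_jw_j\sin(z_i-z_j).$$

Then $|\gamma_i|\le2$, and by antisymmetry

$$\sum_iw_i\gamma_i(w)=0.\tag{4.2}$$

Constants $C_L$ below depend on $L$ only, and in particular not on $\lambda$.

**Lemma 4.1.** *Suppose that $\|y-\mu J\|\le L\sqrt n$ for some $\mu$, and that $\lambda\ge4(1+L)^2$.*

*(a) $F_y$ is $\lambda$-strongly concave in $u$ and $\lambda$-strongly convex in $v$.*

*(b) If $(u^*,v^*)$ is its saddle point and $w^*:=u^*v^*$, then $|\mathbf 1-w^*|\le4(1+L)\sqrt n/\lambda$.*

*(c) For all $i\ne j$,*

$$\Big|\nabla_{ij}V(y)-\frac{w_i^*w_j^*\,(\gamma_i(w^*)+\gamma_j(w^*))}{\sqrt n}\Big|\le\frac{C_L}n.$$

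*Proof.* (a) The derivatives of $M$ along a unit vector $b$ are

$$M'=\sum_je^{\mathrm iz_j}\big(b_j+\mathrm iw_j(Ab)_j\big),\qquad M''=\sum_je^{\mathrm iz_j}\big(2\mathrm ib_j(Ab)_j-w_j(Ab)_j^2\big).$$

Since $\|A\|\le L$, on $[0,1]^n$ one has $|M'|\le(1+L)\sqrt n$ and $|M''|\le2L+L^2$. By (4.1),

$$|\Phi_y'|\le2(1+L)\sqrt n,\qquad|\Phi_y''|\le4(1+L)^2\le\lambda.\tag{4.3}$$

The map $u\mapsto uv$ is a linear contraction, and the penalties have second derivative $2\lambda$. This proves (a), and a saddle point exists by the minimax theorem.

(b) The inequality $F_y(u^*,v^*)\ge F_y(\mathbf 1,v^*)$ and (4.3) give

$$\lambda|\mathbf 1-u^*|^2\le2(1+L)\sqrt n\,|\mathbf 1-u^*|.$$

The same bound holds for $v^*$, and $|\mathbf 1-w^*|\le|\mathbf 1-u^*|+|\mathbf 1-v^*|$.

(c) Let $y'$ be $y$ with the pair $\{i,j\}$ flipped, and put $t:=-2y_{ij}$. Then $\nabla_{ij}V(y)=(V(y')-V(y))/t$. The flip replaces $M$ by $M+P$, where

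$$P(w):=w_ie^{\mathrm iz_i}\big(e^{\mathrm itw_j/\sqrt n}-1\big)+w_je^{\mathrm iz_j}\big(e^{\mathrm itw_i/\sqrt n}-1\big).$$

The rows of $A$ have length at most $L$, so $P$ and its gradient are both bounded by $C_L/\sqrt n$. Consequently

$$\Delta:=\Phi_{y'}-\Phi_y=\frac{2\operatorname{Re}(\bar MP)+|P|^2}{n}$$

is $\kappa$-Lipschitz on $[0,1]^n$ with $\kappa=C_L/\sqrt n$. Expanding the exponentials gives

$$\Delta(w)=\frac{t\,w_iw_j(\gamma_i(w)+\gamma_j(w))}{\sqrt n}+O(1/n).$$

By strong concavity, $F_y(u,v^*)\le V(y)-\frac\lambda2|u-u^*|^2$. Therefore

$$V(y')\le\max_uF_{y'}(u,v^*)\le V(y)+\Delta(w^*)+\max_{s\ge0}\Big(\kappa s-\frac\lambda2s^2\Big)=V(y)+\Delta(w^*)+\frac{\kappa^2}{2\lambda}.$$

In the same way, strong convexity gives

$$V(y')\ge\min_vF_{y'}(u^*,v)\ge V(y)+\Delta(w^*)-\frac{\kappa^2}{2\lambda}.$$

Since $\kappa^2/\lambda\le C_L/n$, part (c) follows. $\square$

The spectral hypothesis holds for typical clean graphs. A symmetric matrix whose entries on and above the diagonal are independent, centered and bounded by 2 has norm at most $C\sqrt n$ with probability at least $1-4e^{-n}$ ([V, Corollary 4.4.8]). Under $\mathbb Q_{\mu,a}$ with $(\mu,a)\in\mathcal R$, the squared Frobenius norm of $\mathbb E(y\mid g)-\mu J$ is at most $n+16|g|^2$. Under $\mathbb P_\theta$, that of $\mathbb E(y\mid\psi)-(\tanh h)J$ is at most $n+4|\xi|^2$. With Lemma 3.1, it follows that for some $L_0=L_0(K)$,

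$$\mathbb Q_{\mu,a}\big(\|y-\mu J\|>L_0\sqrt n\big)\le Ce^{-n},\qquad\mathbb P_\theta\big(\|y-(\tanh h)J\|>L_0\sqrt n\big)\le\frac2n.\tag{4.4}$$

From now on $L:=2L_0+6$ and $\lambda\ge4(1+L)^2$.

*Proof of Lemma 3.3.* For independent signs, the derivative of $\mathbb EV$ with respect to the mean of $y_{ij}$ is $\mathbb E\nabla_{ij}V$. Let $\chi_{ij}$ be the indicator that this mean is not clipped. Conditioning on $g$ and using dominated convergence,

$$\partial_\mu H=\frac1n\,\mathbb E\sum_{i<j}\chi_{ij}\nabla_{ij}V,\qquad\partial_aH=\frac1{n^{3/2}}\,\mathbb E\sum_{i<j}\chi_{ij}(g_i+g_j)\nabla_{ij}V.$$

Let $\mathcal A$ be the event that $\|y-\mu J\|\le L\sqrt n$ and $\max_i|g_i|\le\log n$. Its complement has probability at most $n^{-10}$, and $|\nabla_{ij}V|\le4/\sqrt n$ always. So the complement contributes $o(1)$ to both derivatives. On $\mathcal A$ there is no clipping, and Lemma 4.1 applies. Write $w=w^*$, $\gamma=\gamma(w^*)$ and $W=\sum_iw_i$.

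- *The derivative in $\mu$.* By (4.2),

$$\sum_{i<j}w_iw_j(\gamma_i+\gamma_j)=\sum_iw_i\gamma_i(W-w_i)=-\sum_iw_i^2\gamma_i=O(n).$$

The errors in Lemma 4.1(c) add up to at most $C_Ln$. Hence $|\partial_\mu H|\le C$.

- *The derivative in $a$.* Again by (4.2),

$$\sum_{i<j}(g_i+g_j)w_iw_j(\gamma_i+\gamma_j)=W\sum_iw_ig_i\gamma_i-2\sum_iw_i^2g_i\gamma_i.$$

The last sum and the errors in Lemma 4.1(c) contribute $O(n^{-1/2})$ to $\partial_aH$. Thus

$$\partial_aH=\mathbb E[\Psi(w^*)1_{\mathcal A}]+o(1),\qquad\Psi(w):=\frac1{n^2}\Big(\sum_iw_i\Big)\sum_iw_ig_i\gamma_i(w).$$

On $\mathcal A$, the definition of $\gamma$ gives $|\gamma(w)-\gamma(\mathbf 1)|\le2(1+2L)|\mathbf 1-w|$. By Cauchy–Schwarz and Lemma 4.1(b),

$$|\Psi(w^*)-\Psi(\mathbf 1)|\le\frac{C_L|g|\,|\mathbf 1-w^*|}n\le\frac{C_L|g|}{\lambda\sqrt n}.$$

It remains to evaluate the untrimmed term. By exchangeability,

$$\mathbb E\Psi(\mathbf 1)=-2\Big(1-\frac1n\Big)\mathbb E[g_1\sin\zeta],\qquad\zeta:=\frac1{\sqrt n}\sum_{j\ge3}(y_{1j}-y_{2j}).$$

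Given $g$ with $\max_i|g_i|\le\log n$, the variable $\sqrt n\,\zeta$ is a sum of independent bounded terms. The conditional mean of $\zeta$ is $a(g_1-g_2)+o(1)$, and its conditional variance is $2(1-\mu^2)+o(1)$. The central limit theorem gives, uniformly on $\mathcal R$,

$$\mathbb E\Psi(\mathbf 1)=-2e^{-(1-\mu^2)}\,\mathbb E[g_1\sin(a(g_1-g_2))]+o(1)=-2ae^{-(1-\mu^2+a^2)}+o(1).$$

Altogether,

$$\big|\partial_aH+2ae^{-(1-\mu^2+a^2)}\big|\le C_L/\lambda+o(1).$$

On $\mathcal R$ one has $2ae^{-(1-\mu^2+a^2)}\ge2a_0e^{-5}$. Choosing $\lambda$ so large that $C_L/\lambda\le a_0e^{-5}$ finishes the proof. $\square$

## 5. COMPUTATION

On a corrupted graph the game need not be convex-concave. This is repaired by first deleting a few vertices, using the spectral filter of [AJKSZ]. By Lemma 3.2, the deletion barely changes the value.

*Proof of Theorem 2.4.* Let $y$ be the clean graph and $y'\in\mathcal N_{k,\ell}(y)$ the observed one. The estimator below is bounded. By (4.4), it is therefore enough to bound its error when $\|y-\mu J\|\le L_0\sqrt n$ for some $\mu\in[-1,1]$.

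*Step 1: filtering.* For each $\mu'$ in a grid of mesh $n^{-1/2}$ in $[-1,1]$, start from $S=[n]$. Let $A$ be the principal submatrix of $(y'-\mu'J)/\sqrt n$ on the current set $S$. While $\|A\|>L$, take a unit eigenvector $b$ whose eigenvalue has modulus $\|A\|$, and delete one vertex from $S$, choosing $i$ with probability $b_i^2$. Among the final sets for the different $\mu'$, keep the largest.

To bound the number of deletions, let $B$ consist of the corrupted vertices, together with the vertices meeting more than $\sqrt n$ of the other flipped pairs. Then $|B|\le k+2\ell/\sqrt n$. On $B^c$ the matrix $y'-y$ has absolute row sums at most $2\sqrt n$, and hence norm at most $2\sqrt n$. So, for the grid point nearest to $\mu$, the restriction of $A$ to $S\setminus B$ has norm at most $L_0+3=L/2$. The rows of the eigenvector equation indexed by $S\setminus B$ then give

$$\|A\|\,|b_{S\setminus B}|\le\tfrac12\|A\|\,|b_{S\setminus B}|+\|A\|\,|b_{S\cap B}|,$$

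whence $|b_{S\cap B}|^2\ge1/5$. Each deletion thus removes a vertex of $B$ with conditional probability at least $1/5$, and so $\mathbb E|S^c|\le5|B|$. By Lemma 3.2,

$$\frac1n\,\mathbb E|V_S(y')-V(y')|\le C\Big(\frac kn+\frac\ell{n^{3/2}}\Big).$$

*Step 2: solving the game.* The proof of Lemma 4.1(a) applies to the game on $S$. That game is convex-concave, with gradients bounded by $C\sqrt n$, on a cube of diameter at most $\sqrt{2n}$. For a convex-concave function with gradient bound $\Gamma$ on a product of convex sets of diameter $D$, the average of $t$ steps of projected gradient descent-ascent has duality gap $O(\Gamma D/\sqrt t)$ ([Bu, section 5.2]). So $n$ steps compute $V_S(y')/n$ to within $C/\sqrt n$.

*Step 3: calibration.* For each $a$ in a grid of mesh $n^{-1/2}$ in $[a_0,2]$, draw $n$ independent graphs from $\mathbb Q_{\hat\mu,a}$. Compute $V/n$ for each as in Step 2, recording 0 for a graph whose matrix is not within $L\sqrt n$ of $\hat\mu J$ in norm. Let $\check H(a)$ be the average. By (4.4) and the variance bound of Lemma 3.2,

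$$\eta:=\max_a|\check H(a)-H(\hat\mu,a)|\quad\text{satisfies}\quad\mathbb E\eta\le C/\sqrt n.$$

Let $\check a$ be a grid point at which $\check H$ is closest to the output of Step 2, and define $\check\theta$ from $(\hat\mu,\check a)$ as in Definition 2.3. By Lemma 3.3, the use of the grid and of $\check H$ moves the minimizer by at most $C(\eta+n^{-1/2})$. Since $G$ is Lipschitz,

$$\mathbb E|\check\theta(y')-\hat\theta(y')|\le C\Big(\frac1{\sqrt n}+\frac kn+\frac\ell{n^{3/2}}\Big).$$

Theorem 2.3(a) now gives the risk bound. Each step takes polynomially many arithmetic operations on every input. $\square$

## 6. APPENDIX

*Proof of Lemma 3.1.* Uniformly in $\theta\in K$, the derivatives of $q$ of orders two, three and four are bounded, and $q(t)\ge\max(0,ct^2-C)$. Since $\sum_i\xi_i=0$,

$$\sum_{i<j}(\psi_i-\psi_j)^2=|\xi|^2,\qquad\sum_{i<j}(\xi_i+\xi_j)^2=(n-2)|\xi|^2,\qquad\sum_{i<j}(\xi_i+\xi_j)^3=(n-4)\sum_i\xi_i^3.\tag{6.1}$$

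*Step 1: the energy is $O(n)$.* Let $t_*$ be any minimizer of $q$. On the cube of side $n^{-1/2}$ centered at $(t_*/2)\mathbf 1$ one has $U\le Cn$. Hence $\int e^{-U}d\psi\ge n^{-n/2}e^{-Cn}$.

On the other hand, Jensen's inequality gives

$$U\ge\frac{|\xi|^2}{4\theta_2}+\frac1N\sum_{i<j}q(\psi_i+\psi_j)\ge\frac{|\xi|^2}{4\theta_2}+ch^2-C.$$

As $d\psi=\frac12n^{1-n/2}\,dh\,d\xi$, this yields $\int e^{-U/2}d\psi\le n^{-n/2}e^{Cn}$. Consequently $\mathbb P_\theta(U>C_0n)\le e^{-n}$ for a suitable $C_0$.

If $U\le C_0n$, then $|\xi|^2\le Cn$. Expanding $q$ about $h$ gives $Nq(h)\le U+C|\xi|^2$, so that for a suitable $C_1$,

$$h\in I:=\{t:q(t)\le C_1/n\}.$$

Now let $h\in I$. Since $q\ge0$ and $q''\le C$, one has $q'(h)^2\le Cq(h)\le C/n$. Moreover

$$0\le q(h+t)+q(h-t)\le2q(h)+q''(h)t^2+C|t|^3,$$

and the choice $t=n^{-1/3}$ gives $q''(h)\ge-Cn^{-1/3}$. Part (a) follows, because

$$2\theta_2q'(h)=h-\theta_1-2\theta_2\tanh h,\qquad\theta_2q''(h)=\tfrac12-\theta_2\operatorname{sech}^2h.$$

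*Step 2: no coordinate is large.* Fix $i$, and let $U^{(i)}\le U$ be the part of (3.2) not involving $\psi_i$. Let $h'$ be twice the mean of the other coordinates. On $\{U^{(i)}\le C_0n\}$, the deterministic bounds of Step 1 applied to these $n-1$ coordinates give

$$\sum_{j\ne i}(\psi_j-h'/2)^2\le C,\qquad q(h')\le C/n.$$

Writing $\psi_i=h'/2+t$, it follows that, uniformly in $t$,

$$U-U^{(i)}=(n-1)\Big[\frac{t^2}{4\theta_2}+q(h'+t)\Big]+O(1),\qquad0\le q(h'+t)\le C\Big(\frac1n+t^2\Big).$$

So, given the other coordinates, the density of $\sqrt n\,t$ at $s$ is at most $Ce^{-cs^2}$. Since $\xi_i=(1-1/n)\sqrt n\,t$, a union bound shows that

$$\mathcal E:=\{U\le C_0n\}\cap\{\xi\in\mathcal D\},\qquad\mathcal D:=\{\xi:\max_i|\xi_i|\le\log n\},$$

has probability at least $1-1/n$.

*Step 3: comparison with $\mathbb G_h$.* For $h\in I$ one has $\sigma^{-2}(h)=1/(2\theta_2)+q''(h)\in[c,C]$. A Taylor expansion and (6.1) give

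$$U=Nq(h)+\frac{|\xi|^2}{2\sigma^2(h)}-\rho,\qquad\rho=\frac{\beta}{\sqrt n}\sum_i\xi_i^3+O\Big(1+\frac1n\sum_i\xi_i^4\Big),\tag{6.2}$$

where $\beta=\beta(h,n)$ is bounded. The claim is that

$$\mathbb E_{\mathbb G_h}[e^\rho1_{\mathcal D}]\ge c,\qquad\mathbb E_{\mathbb G_h}[e^{2\rho}1_{\mathcal D}]\le C.\tag{6.3}$$

The first bound holds because, under $\mathbb G_h$, the variables $n^{-1/2}\sum\xi_i^3$ and $n^{-1}\sum\xi_i^4$ are uniformly tight and $\mathcal D$ has probability tending to one.

For the second, the event $\{|\bar g|\le n^{-1/2}\}$ is independent of $\xi$ and has probability at least $1/2$. It may therefore be inserted at the cost of a factor 2. On its intersection with $\{\xi\in\mathcal D\}$, one has $|g_i|\le C\log n$ for all $i$, and

$$2\rho\le C+\sum_i\Big(\frac{2\beta\sigma^3(h)g_i^3}{\sqrt n}+\frac{Cg_i^4}n\Big).$$

Use $e^x\le1+x+x^2$ for $|x|\le1$, and the symmetry of $g_i$. The exponential of each summand, restricted to $\{|g_i|\le C\log n\}$, then has expectation at most $1+C/n$. Independence gives (6.3).

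Let $Z_*:=\int e^{-U}dh\,d\xi$. By (6.2), on $\{h\in I\}$ the law of $(h,\xi,y)$ under $\mathbb P_\theta$ is $e^\rho\,d\mathbb G_h\,\nu(dh)$, where

$$\nu(dh):=Z_*^{-1}e^{-Nq(h)}\big(2\pi\sigma^2(h)\big)^{(n-1)/2}dh.$$

Since $\mathbb P_\theta(h\in I,\ \xi\in\mathcal D)\in[1/2,1]$, the bounds (6.3) give $c\le\nu(I)\le C$. Part (b) follows from the upper bound, (6.3) and Cauchy–Schwarz.

*Step 4: comparison with $\mathbb H_\theta$.* For $\theta\in K'$ the minimizer $h_*$ is unique and non-degenerate. By compactness, $q(h)\ge c(h-h_*)^2$, where the constants may now depend on $K'$. Write $\sigma_*:=\sigma(h_*)$. On $I$ one has $|\log(\sigma(h)/\sigma_*)|\le C|h-h_*|$. The lower bound on $\nu(I)$ therefore gives

$$Z_*\le C(2\pi\sigma_*^2)^{(n-1)/2}\int_{\mathbb R} e^{-cn^2t^2+Cn|t|}\,dt\le\frac Cn(2\pi\sigma_*^2)^{(n-1)/2}.$$

Under $\mathbb H_\theta$, the variable $h\sim N(h_*,4\sigma_*^2/n^2)$ is independent of $\xi$, and their joint density is at most

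$$Cn\,(2\pi\sigma_*^2)^{-(n-1)/2}e^{-|\xi|^2/(2\sigma_*^2)}.$$

For a large constant $C_2$, the event

$$\Big\{n|h-h_*|\le C_2,\quad\Big|\sum_i\xi_i^3\Big|\le C_2\sqrt n,\quad\sum_i\xi_i^4\le C_2n\Big\}$$

has $\mathbb H_\theta$-probability at least $0.9$. On this event $h\in I$, and (6.2) gives $U\le|\xi|^2/(2\sigma_*^2)+C$. Hence the ratio of the two densities of $(h,\xi)$ is at least $c$ there. The conditional law of $y$ given $\psi$ is the same under both measures, which proves (c). $\square$
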